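# Scalar Nonlinearities Can Improve Rank-$r$ Approximation of Linear Maps by a Factor $\sqrt r$, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much scalar nonlinearities can help when a *linear* Banach-valued map is approximated on a compact convex symmetric set by $r$ terms of the form $y_j\zeta_j(\varphi_j(x))$. A classical projection argument limits the gain over linear methods to a factor $1+\sqrt r$. We construct examples that attain this order at every $r$, using only soft thresholding and without logarithmic losses. For each $\alpha\ge0$ there is a linear problem whose best linear error has order $r^{-\alpha}$, while $r$ thresholded measurements give order $r^{-\alpha-1/2}$. In particular, approximation numbers can exceed the Gelfand and Kolmogorov numbers simultaneously by the largest possible factor.

**Keywords:** finite-rank approximation; scalar nonlinearities; soft thresholding; $n$-widths; approximation property; random polytopes

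## 1 Introduction

Many maps in operator learning and imaging are linear, although the models fitted to them are not. Krylov and Penkin [12, Theorem 2] show that every continuous map from a compact set $K\subset H^n$ to a Banach space $Y$ is a uniform limit of maps

$$g(x)=\sum_{j=1}^r y_j\,\zeta_j\bigl(\varphi_j(x)\bigr).\tag{1}$$

Here $y_j\in Y$, the $\varphi_j$ are continuous linear measurements, and the $\zeta_j\colon\mathbb R\to\mathbb R$ are continuous. Since $H^n$ is itself a Hilbert space, we write $H$ for it.

Suppose the target is linear. Can the theorem then be improved by dropping the nonlinearities, and if not, how much can they contribute? Compressed sensing does not answer this question. Its decoders have a high-dimensional range, whereas (1) limits both the number of measurements and the dimension of the output.

We give the sharp answer. The nonlinearities improve the error by at most a factor of order $\sqrt r$, and this improvement occurs at every polynomial rate of decay. At the endpoint, (1) converges at rate $r^{-1/2}$ while linear methods do not converge at all.

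The example is a chain of Euclidean spaces of doubling dimension. Thresholding can cut the chain at any link with a small error. For a linear method, the normalized trace of the error operator propagates along the chain, as in the work of Enflo and Davie [6, 3]. A trace-norm inequality for random polytopes, proved in Appendices A–B, then forces the method to have large rank. Earlier work is discussed at the end of Section 4.

## 2 Main result

All spaces are real, and $C,c$ denote positive absolute constants that may change from line to line. A *linear problem* consists of a compact convex symmetric set $K\subset H$, a Banach space $Y$, and a linear map $f\colon\operatorname{span}K\to Y$ that is continuous on $K$. We take the infimum of $\sup_{x\in K}\|f(x)-g(x)\|_Y$ over three classes of maps $g$:

- $a_r(f)$ uses the maps (1) with $\zeta_j(s)=s$.
- $\rho_r(f)$ uses all maps (1).
- $\kappa_r(f)$ uses all maps $\sum_{j=1}^r y_jG_j(\varphi_1(x),\dots,\varphi_r(x))$ with arbitrary $G_j\colon\mathbb R^r\to\mathbb R$.

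The soft threshold at level $\theta$ is $\zeta_\theta(s)=\operatorname{sign}(s)(|s|-\theta)_+$.

**Theorem 1 (Maximal gain from scalar nonlinearities).**

*(i) Every linear problem satisfies $\kappa_r\le\rho_r\le a_r\le(1+\sqrt r)\,\kappa_r$.*

*(ii) There are a separable Banach space $Y$ and an integer $C$ with the following property. For every nonincreasing positive sequence $(\sigma_r)_{r\ge1}$ there is a linear problem $f$ with values in $Y$ such that*

$$a_r(f)\ge\frac{\sigma_r}{C},\qquad \rho_{Cr}(f)\le\frac{C\sigma_r}{\sqrt r}\qquad(r\ge1).$$

*The upper bound is attained with each $\zeta_j$ equal to the identity or to a soft threshold. If $\sum_r\sigma_r/r<\infty$, then $f$ can be taken to be the restriction of a bounded operator $H\to Y$.*

**Proof.**

**Step 1 (the general inequality).** Only the last inequality in (i) needs an argument. Let $g$ take values in a subspace $F\subset Y$ with $\dim F\le r$. By the Kadec–Snobar theorem [8], there is a projection $Q$ of $Y$ onto $F$ with $\|Q\|\le\sqrt r$. Since $f-Qf=(I-Q)(f-g)$, the error of $Qf$ is at most $1+\sqrt r$ times that of $g$.

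The coordinates of $Qf$ in a basis of $F$ are continuous affine functions on $K$. Such functions are uniform limits on $K$ of functions $\varphi+b$ with $\varphi\in H^*$ and $b\in\mathbb R$ [16, Section 4]. Evaluating at $0$ shows that $b$ can be dropped. This proves (i).

**Step 2 (incoherent bases).** For $l\ge0$, let $E_l$ be the space of real functions on $\mathbb F_2^l$. It has dimension $n_l=2^l$, standard inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Splitting off the last bit identifies $E_{l+1}$ with $E_l\otimes\mathbb R^2$. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$.

For $t\in\{1,\dots,6\}$ and $h\in\mathbb F_2^l$, put

$$v^l_{t,h}(z)=n_l^{-1/2}(-1)^{q_t(z)+h\cdot z},\qquad q_t(z)=\sum_{1\le j\le l-t}z_jz_{j+t}.$$

For fixed $t$ these vectors form an orthonormal basis. We claim that

$$|\langle v^l_{t,h},v^l_{t',h'}\rangle|\le 8\,n_l^{-1/2}\qquad(t\ne t').\tag{2}$$

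Suppose $t>t'$, and let $q(z)=q_t(z)+q_{t'}(z)+(h+h')\cdot z$. Consider the bilinear form $B(z,z')=q(z+z')+q(z)+q(z')$. For $j\le l-t$, row $j$ of its matrix has its last nonzero entry in column $j+t$. The kernel therefore has at most $2^t\le64$ elements, and

$$\Bigl(\sum_z(-1)^{q(z)}\Bigr)^2=\sum_{z'}(-1)^{q(z')}\sum_z(-1)^{B(z,z')}\le64\,n_l.$$

This gives (2). Fixing the last bit also shows that, for suitable $h'$ and $h''$,

$$v^{l+1}_{t,h}=2^{-1/2}\bigl(v^l_{t,h'}\otimes e_0\pm v^l_{t,h''}\otimes e_1\bigr).\tag{3}$$

Let $T_l=\{1,2,3\}$ for even $l$ and $T_l=\{4,5,6\}$ for odd $l$. Define isometries $J_t\colon E_l\to E_{l+1}$ by $J_ty=y\otimes(\cos\frac{2\pi t}3,\sin\frac{2\pi t}3)$. They satisfy

$$\sum_{t\in T_l}J_t=0,\qquad\sum_{t\in T_l}J_tJ_t^{\mathsf T}=\tfrac32 I.\tag{4}$$

Let $I_l=T_l\times\mathbb F_2^l$, regarded as disjoint sets, and let $I_{-1}=\emptyset$. For $i=(t,h)\in I_l$ write

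$$v_i=v^l_{t,h}\in E_l,\qquad v_i^+=J_tv_i\in E_{l+1}.$$

**Step 3 (vectors that detect low rank).** For $l\ge1$, let $\mathcal V_l$ be the list of all vectors $v^{l-1}_{t,h}\otimes e_b$ with $1\le t\le6$ and $b\in\{0,1\}$. It consists of six orthonormal bases of $E_l$.

Theorem 2 in Appendix A provides a finite set $\mathcal U_l\subset E_l$ with two properties. First,

$$|\langle u,v\rangle|\le n_l^{-1/2}\qquad(u\in\mathcal U_l,\ v\in\mathcal V_l),\tag{5}$$

so that $|u|\le1$. Second, let $\|\cdot\|_{(l)}$ be the norm with unit ball $\operatorname{absconv}(\mathcal V_l\cup\mathcal U_l)$, and let $\|S\|_{S_1}$ denote the sum of the singular values of $S$. Then

$$\|S\|_{S_1}\le C\sqrt{n_l}\,\max_{u\in\mathcal U_l}\|Su\|_{(l)}\quad\text{for all linear }S\colon E_l\to E_l\text{ of rank at most }n_l/3.\tag{6}$$

Put $\mathcal U_0=\emptyset$. Let $\mathcal W_l$ be the list of unit vectors in $E_l$ formed by the $v_i$ with $i\in I_l$ and the $v_i^+$ with $i\in I_{l-1}$. For $l\ge1$, each of them lies in $\sqrt2\operatorname{absconv}\mathcal V_l$, by (3) and the definition of $J_t$. Combining (2), (3), (5) and $T_l\cap T_{l-1}=\emptyset$ gives

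$$|\langle v,v'\rangle|\le\delta_l:=12\,n_l^{-1/2}\tag{7}$$

whenever $v$ is an entry of $\mathcal W_l$ and $v'$ is either another entry of $\mathcal W_l$ or an element of $\mathcal U_l$.

**Step 4 (the output space).** We work in $\prod_{l\ge0}E_l$, with coordinate projections $\pi_l$. Define

$$\mathcal X_l=\{v_i+v_i^+:i\in I_l\}\cup\mathcal U_l,\qquad
\mathcal F_l=\Bigl\{\sum_{i\in I_l}\nu_iv_i^+:\ \|\nu\|_1\le\sqrt{n_l},\ \|\nu\|_\infty\le1\Bigr\},$$

$$\mathcal B_l=\operatorname{absconv}\bigl(\sqrt{n_l}\,\mathcal X_l\ \cup\ \mathcal F_l\ \cup\ \{y\in E_l:|y|\le1\}\bigr)\subset E_l\oplus E_{l+1}.$$

Let $Y$ consist of all coordinatewise sums $y=\sum_l\lambda_lb_l$ with $b_l\in\mathcal B_l$ and $\sum_l|\lambda_l|<\infty$. Let $\|y\|_Y$ be the infimum of $\sum_l|\lambda_l|$ over these representations. This is the quotient of an $\ell_1$-sum of finite-dimensional spaces by a closed subspace, so it is a separable Banach space.

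Checking the generators of the sets $\mathcal B_l$ gives

$$|\pi_0y|\le\|y\|_Y,\qquad\|\pi_ly\|_{(l)}\le\sqrt{2n_l}\,\|y\|_Y\quad(l\ge1).\tag{8}$$

For $i\in I_l$, let $\psi_i(y)=\langle\pi_ly,v_i\rangle-\langle\pi_{l+1}y,v_i^+\rangle$. We claim that

$$\sum_{l\ge0}\max_{i\in I_l}|\psi_i(y)|\le C\|y\|_Y.\tag{9}$$

The functional $\psi_i$ vanishes on $\mathcal B_{l'}$ unless $|l-l'|\le1$. It is therefore enough to bound it by a constant on the generators of these at most three sets.

We have $\psi_i(v_i+v_i^+)=0$. On every other element of $\mathcal X_{l'}$, (7) gives $|\psi_i|\le2\delta_l$. On $\mathcal F_{l-1}$ and $\mathcal F_l$ we have $|\psi_i|\le\|\nu\|_\infty+\delta_l\|\nu\|_1\le13$, and $\psi_i$ vanishes on $\mathcal F_{l+1}$. On the Euclidean balls, $|\psi_i|\le1$. This proves (9).

**Step 5 (the linear problem).** Fix weights $w_0\ge w_1\ge\dots>0$, put $w_{-1}=w_0$, and set

$$K=\Bigl\{\sum_{l\ge0}w_lx^{(l)}:\ x^{(l)}\in\operatorname{absconv}\mathcal X_l\Bigr\}.$$

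Let $H\subset\prod_lE_l$ be the Hilbert space with $\|x\|_H^2=\sum_l\beta_l|\pi_lx|^2$. We take $\beta_l=1/w_{l-1}$ if $\sum_lw_l<\infty$, and $\beta_l=2^{-l}$ otherwise.

We have $\|x^{(l)}\|_Y\le n_l^{-1/2}$, and $|\pi_lx|\le2w_{l-1}$ on $K$. Hence $K$ is a continuous image of the compact product $\prod_l\operatorname{absconv}\mathcal X_l$, both in $Y$ and in $H$. By compactness, both norm topologies on $K$ equal the coordinatewise topology.

Thus $f(x)=x$ defines a linear problem. If $\sum_lw_l<\infty$, then $f$ is bounded on all of $H$, because

$$\|x\|_Y\le\sum_l|\pi_lx|\le\Bigl(\sum_lw_{l-1}\Bigr)^{1/2}\|x\|_H.$$

**Step 6 (upper bound by thresholding).** Fix $L\ge1$, put $\theta=2\delta_Lw_{L-1}$, and define

$$g(x)=\sum_{l\le L}\pi_lx+\sum_{i\in I_L}v_i^+\,\zeta_\theta\bigl(\langle\pi_Lx,v_i\rangle\bigr).$$

Expanding the first sum in coordinates gives a map (1) with at most $5n_L$ terms.

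Let $x=\sum_lw_lx^{(l)}\in K$. Write $w_Lx^{(L)}$ as a combination of elements of $\mathcal X_L$ whose coefficients have $\ell_1$-norm at most $w_L$. Let $\mu_i$ be the coefficient of $v_i+v_i^+$. By (7),

$$|\langle\pi_Lx,v_i\rangle-\mu_i|\le\delta_L(w_{L-1}+w_L)\le\theta.$$

If $|s-\mu|\le\theta$, then $|\mu-\zeta_\theta(s)|\le\min(2\theta,|\mu|)$. So the numbers $\nu_i=\mu_i-\zeta_\theta(\langle\pi_Lx,v_i\rangle)$ satisfy $\|\nu\|_\infty\le2\theta$ and $\|\nu\|_1\le w_L\le2\theta\sqrt{n_L}$. Now

$$x-g(x)=\sum_{l>L}w_lx^{(l)}+\sum_{i\in I_L}\nu_iv_i^+,$$

and the last sum lies in $2\theta\mathcal F_L$. Consequently,

$$\rho_{5n_L}(f)\le\sum_{l>L}w_ln_l^{-1/2}+2\theta\le51\,w_{L-1}n_L^{-1/2}.\tag{10}$$

**Step 7 (lower bound for linear methods).** Let $L\ge1$, and let $S\colon\operatorname{span}K\to Y$ be any linear map of rank at most $n_L/3$. Put $R=f-S$ and $\lambda=\sup_{x\in K}\|Rx\|_Y$.

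By (4), each $y\in E_l$ equals $\frac13\sum_{t\in T_l}(y+J_ty)$, so $E_l\subset\operatorname{span}K$. We may therefore define

$$R_{l,l'}=\pi_lR|_{E_{l'}},\qquad\tau_l=n_l^{-1}\operatorname{tr}R_{l,l}.$$

For $i$ uniform in $I_l$, summing over the three orthonormal bases and using (4) gives

$$\begin{aligned}\mathbb E\,\psi_i\bigl(R(v_i+v_i^+)\bigr)
&=\frac1{3n_l}\sum_{t\in T_l}\operatorname{tr}\bigl(R_{l,l}+R_{l,l+1}J_t-J_t^{\mathsf T}R_{l+1,l}-J_t^{\mathsf T}R_{l+1,l+1}J_t\bigr)\\
&=\tau_l-\tau_{l+1}.\end{aligned}$$

To avoid losing a factor $L$, we test all levels at once. For $l<L$, choose independent uniform indices $i_l\in I_l$ and independent random signs $\epsilon_l$. Set

$$x=w_L\sum_{l<L}\epsilon_l(v_{i_l}+v_{i_l}^+),\qquad\psi=\sum_{l<L}\epsilon_l\psi_{i_l}.$$

Then $x\in K$ because the weights are nonincreasing, and $\|\psi\|_{Y^*}\le C$ by (9). Averaging over the signs removes the cross terms, so

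$$w_L|\tau_0-\tau_L|=|\mathbb E\,\psi(Rx)|\le C\lambda.$$

The unit vector $1\in E_0$ is the average of the three elements of $\mathcal X_0$. Hence $w_0|\tau_0|\le\lambda$ by (8), and we obtain

$$|\tau_L|\le C\lambda/w_L.\tag{11}$$

We now use the rank. The operator $S_L=\pi_LS|_{E_L}=I-R_{L,L}$ has rank at most $n_L/3$. For $u\in\mathcal U_L$ we have $w_Lu\in K$, so (8) gives

$$\|S_Lu\|_{(L)}\le1+\sqrt{2n_L}\,\lambda/w_L.$$

By (6),

$$|1-\tau_L|=n_L^{-1}|\operatorname{tr}S_L|\le Cn_L^{-1/2}+C\lambda/w_L.$$

Together with (11), this yields $1\le Cn_L^{-1/2}+C\lambda/w_L$. Hence there is an absolute integer $L_0\ge3$ such that

$$\lambda\ge c\,w_L\qquad(L\ge L_0).\tag{12}$$

**Step 8 (choice of weights).** Put $w_l=\sigma_{\lceil2^{l-L_0}\rceil}$. Given $r$, choose $j$ with $2^j\le r<2^{j+1}$.

For $L=j+L_0$ we have $r\le n_L/3$ and $w_L\ge\sigma_r$. Thus (12) gives the lower bound in (ii).

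For $L=j+L_0+2$ we have $r\le n_L\le2^{L_0+2}r$ and $w_{L-1}\le\sigma_r$. Thus (10) gives the upper bound.

Finally, $\sum_r\sigma_r/r<\infty$ implies $\sum_lw_l<\infty$, so the last assertion follows from Step 5. ∎

## 3 Quantitative corollaries ($n$-width view)

Call a nonincreasing positive sequence *doubling* if $\inf_r\sigma_{2r}/\sigma_r>0$. For such sequences all three errors are determined up to constants, which may depend on the sequence.

**Corollary 1 (exact orders).** *For every doubling sequence, the problem in Theorem 1(ii) satisfies*

$$a_r\asymp\sigma_r,\qquad\rho_r\asymp\kappa_r\asymp\sigma_r/\sqrt r.$$

Indeed, doubling turns the upper bound in (ii) into $\rho_r\lesssim\sigma_r/\sqrt r$. Part (i) then gives

$$\sigma_r\lesssim a_r\lesssim\sqrt r\,\kappa_r\le\sqrt r\,\rho_r\lesssim\sigma_r.$$

**Corollary 2 (when nonlinearities can be removed).** *If a linear problem satisfies $\liminf_r\sqrt r\,\rho_r=0$, then $a_r\to0$. There is a linear problem with $\rho_r\asymp r^{-1/2}$ and $\inf_ra_r>0$.*

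The first claim follows from (i) and the monotonicity of $a_r$. The second is Corollary 1 with $\sigma_r=1$.

For the next statement, $a_r(T)$, $c_r(T)$ and $d_r(T)$ are the usual approximation, Gelfand and Kolmogorov numbers of an operator. They always satisfy [17, 2.10.2]

$$a_r(T)\le(1+\sqrt r)\min\{c_r(T),d_r(T)\}.\tag{13}$$

**Corollary 3 (both inequalities in (13) are sharp at once).** *For every doubling sequence there is a compact operator $T$ between Banach spaces with*

$$a_r(T)\asymp\sigma_r,\qquad c_r(T)\asymp d_r(T)\asymp\sigma_r/\sqrt r.$$

To see this, let $T=f$ act on the Banach space $\operatorname{span}K$ with unit ball $K$. Step 7 applies to all linear maps on this space, so $a_r(T)\gtrsim\sigma_r$.

Clearly $d_{r+1}(T)\le\kappa_r$. Also $c_{r+1}(T)\le\kappa_r$, because a model returns the same value at $x$ and $-x$ when all its measurements vanish at $x$. The remaining estimates follow from (13).

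## 4 Applications

### 4.1 Encoder–decoder networks

The quantity $\kappa_r$ is a lower bound for every architecture with $r$ linear sensors, a network of any size and depth, and linear synthesis from $r$ output vectors. The identity and the soft threshold are each a difference of two ReLU units. In our examples, one hidden ReLU layer of width $O(r)$ therefore has the optimal order of error among all these architectures.

For instance, take $\sigma_r=r^{-\alpha}$ with $\alpha>0$. The target is then a bounded linear operator on $H$. Accuracy $\varepsilon$ requires rank of order $\varepsilon^{-1/\alpha}$ from linear methods, but only order $\varepsilon^{-2/(2\alpha+1)}$ terms in (1).

### 4.2 The role of the output norm

For outputs in $L^2$, as in the imaging example of [12], the projection in Step 1 can be taken orthogonal. Then $a_r=\rho_r=\kappa_r$, and nonlinearities give no gain on linear targets.

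For outputs in $L^p$, Lewis's theorem [13] provides a projection of norm at most $r^{|1/2-1/p|}$ onto any $r$-dimensional subspace. So the full factor $\sqrt r$ cannot occur when $1<p<\infty$.

**Remark on the literature.** Each inequality in (13) was known to be sharp separately, by examples going back to Kashin [9]. The survey [11] uses the embeddings $W^s_1\to L_2$ and $W_2^s\to L_\infty$. In the first, $a_r=d_r$, and in the second, $a_r=c_r$. Neither therefore gives any advantage to (1). Ullrich [22] recently determined the largest gap between arbitrary $s$-numbers, which is a different comparison. We know of no earlier example attaining both inequalities in (13) at all indices, or attaining the gain with scalar nonlinearities.

Qualitatively, the need for nonlinearities follows from Enflo's counterexample to the approximation property [6]. Nonlinear encoder–decoder approximation does not require that property [12, 15]. The closest quantitative predecessor is Davie's construction [3], which yields non-approximable compact sets with Kolmogorov widths $O(r^{-\beta})$ for any $\beta<1/2$. Theorem 1 reaches the endpoint and also treats decaying linear errors, for which a quantitative rank bound is needed.

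The telescoping traces in Step 7 come from [6, 3], and averaging such identities over signs appears in [20]. The bases in Step 2 are standard quadratic-phase bases; compare [2]. Step 6 uses Donoho's shrinkage estimate [4] and the idea of separating incoherent components [5].

Appendix A builds on the random-polytope method of Gluskin [7] and Szarek [21]. The estimates recalled in [14, Theorem 2.1 and Fact II] control either one singular value of proportional index, or one arbitrary scale with a logarithmic loss. Inequality (6) sums over all scales without such a loss and respects the constraint (5).

## 5 Conclusion

For linear targets, the largest advantage of the model (1) over linear methods has order $\sqrt r$. One layer of soft thresholds attains it for every doubling rate, and deeper decoders cannot exceed it.

Our output space is built for the purpose and is partly random. We do not determine the largest gain for outputs in $L^1$, or in $L^p$ with $1<p<\infty$ and $p\ne2$. We also leave open how much larger $\rho_r$ can be than $\kappa_r$ for a linear target.

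## References

1. K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88, 1988.
2. A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75, 1997.
3. A. M. Davie. The approximation problem for Banach spaces. *Bull. London Math. Soc.* 5, 1973.
4. D. L. Donoho. De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* 41, 1995.
5. D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory* 47, 2001.
6. P. Enflo. A counterexample to the approximation problem in Banach spaces. *Acta Math.* 130, 1973.
7. E. D. Gluskin. Finite-dimensional analogues of spaces without a basis. *Dokl. Akad. Nauk SSSR* 261, 1981.
8. M. I. Kadec and M. G. Snobar. Certain functionals on the Minkowski compactum. *Mat. Zametki* 10, 1971.
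9. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
10. B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35, 2025.
11. D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
12. A. Krylov and M. Penkin. Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities. arXiv:2602.03290, 2026.
13. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
14. P. Mankiewicz and S. J. Szarek. Random Banach spaces. The limitations of the method. arXiv:math/9305203.
15. V. L. Oliveira and V. G. Pestov. On finite-dimensional encoding/decoding theorems for neural operators. arXiv:2602.00068, 2026.
16. R. R. Phelps. *Lectures on Choquet's Theorem*. 2nd ed., Springer, 2001.
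17. A. Pietsch. *Eigenvalues and s-Numbers*. Cambridge University Press, 1987.
18. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
19. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
20. A. Szankowski. Subspaces without the approximation property. *Israel J. Math.* 30, 1978.
21. S. J. Szarek. The finite dimensional basis problem with an appendix on nets of Grassmann manifolds. *Acta Math.* 151, 1983.
22. M. Ullrich. On bounds between all s-numbers and widths of convex sets. arXiv:2608.05024, 2026.

## Appendix A. A trace-norm inequality for random polytopes

We use two published results.

- **Šidák's inequality [19].** Let $G$ be a standard Gaussian vector, $\Omega$ a finite intersection of symmetric slabs, and $\Omega'$ a symmetric slab. Then $\mathbb P(G\in\Omega\cap\Omega')\ge\mathbb P(G\in\Omega)\,\mathbb P(G\in\Omega')$.
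- **The slicing theorem [10], in its functional form [1].** An even log-concave probability density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$.

For a vector or matrix $\gamma$, define

$$\Phi(\gamma)=\sum_j\min\bigl(\gamma_j^2,|\gamma_j|^{1/2}\bigr),$$

where $j$ runs over all entries. Write $\|\gamma\|_1$ for the entrywise $\ell_1$-norm. Summing two geometric series for each entry gives

$$\sum_{j\in\mathbb Z}2^j\,\Phi(2^{-j}\gamma)\le6\|\gamma\|_1.\tag{14}$$

Matrix norms without a subscript are Euclidean operator norms.

**Theorem 2 (Trace norm of low-rank operators).** *For every $l\ge1$ there is a finite set $\mathcal U_l\subset E_l$ satisfying (5) and (6), with $C$ independent of $l$.*

**Proof.** Write $n=n_l$ and $M=Dn$, where the absolute integer $D\ge1$ is chosen in Step 4.

**Step 1 (the distribution).** Let

$$\Omega=\{y\in E_l:|\langle y,v\rangle|\le1\text{ for all }v\in\mathcal V_l\},$$

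and let $\xi$ be a standard Gaussian vector conditioned on $\Omega$. Its density is even and log-concave. By Šidák's inequality, $\Omega$ has Gaussian measure at least $(2/3)^{6n}$, so the density is at most $C^n$. A ball of radius $s\sqrt n$ has volume at most $(Cs)^n$. Hence $\mathbb E|\xi|^2\ge cn$.

The modulations $y(z)\mapsto(-1)^{h\cdot z}y(z)$ and the translations $y(z)\mapsto y(z+h)$ permute $\mathcal V_l$ up to signs. They therefore preserve the law of $\xi$. Its covariance commutes with all modulations, so it is diagonal. It also commutes with all translations, so it is scalar. Thus $\operatorname{Cov}\xi\succeq cI$.

Linear images of log-concave laws are log-concave, so the slicing theorem gives

$$\text{the density of }W\xi\text{ is at most }C^k\quad\text{if }W\in\mathbb R^{k\times n}\text{ and }\det WW^{\mathsf T}\ge1.\tag{15}$$

Let $\Xi$ be the $n\times M$ matrix whose columns are independent copies of $\xi$. For a unit vector $y$, Šidák's inequality shows that $|\langle\xi,y\rangle|$ is stochastically dominated by the modulus of a standard normal variable. Hence $\mathbb Ee^{\langle\xi,y\rangle^2/4}\le\sqrt2$, and

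$$\mathbb P\bigl(|\Xi^{\mathsf T}y|>4\sqrt M\bigr)\le(\sqrt2e^{-4})^M.$$

A $\frac12$-net of the sphere with at most $5^n$ points now gives

$$\mathbb P\bigl(\|\Xi\|\le8\sqrt M\bigr)\ge3/4.\tag{16}$$

Let $\mathcal U_l$ be the set of columns of $\Xi/\sqrt n$. Then (5) holds. Let $V$ be the matrix with columns $\mathcal V_l$, so that $\|V\|=\sqrt6$, and put $\Delta=[\,V,\ \Xi/\sqrt n\,]$.

**Step 2 (nets for operators with one dominant scale).** Let $N_S(s)$ be the number of singular values of $S$ that are at least $s$. For $k\ge1$, let $\mathcal S_k$ be the set of operators of rank at most $n/3$ such that

$$N_S(1)=k,\qquad N_S(2^j)\le k_j:=\lfloor2^{-j+|j|/2}k\rfloor\quad(j\in\mathbb Z).$$

We claim that for $0<\eta<1$, the set $\mathcal S_k$ contains an $\eta$-net in operator norm with at most $e^{C_\eta kn}$ elements, where $C_\eta$ depends only on $\eta$.

Split the singular value decomposition as $S=\sum_jS_j$, where $S_j$ carries the singular values in $[2^j,2^{j+1})$. Choose $J=J(\eta)$ with $2^{-J}\le\eta/4$. The sum over $j<-J$ then has norm at most $\eta/4$.

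Each remaining $S_j$ has the form $2^{j+1}AB^{\mathsf T}$, where $A$ and $B$ are $n\times k_j$ contractions. Applying the volumetric covering bound to $A$ and $B$, we can cover these matrices by $(C4^{|j|}/\eta)^{2nk_j}$ balls of radius $\eta2^{-|j|}/12$.

The radii sum to at most $\eta/4$, and

$$\sum_{j\ge-J}2nk_j\log(C4^{|j|}/\eta)\le C_\eta kn.$$

So $\mathcal S_k$ is covered by at most $e^{C_\eta kn}$ balls of radius $\eta/2$. Choosing a point of $\mathcal S_k$ in each ball that meets it proves the claim.

**Step 3 (one operator).** Fix $S_*\in\mathcal S_k$ and put $\varepsilon=\eta^2/D$. Let $\mathcal E(S_*)$ be the event that $\|\Xi\|\le8\sqrt M$ and that there are matrices $S$ and $\Gamma$ with

$$\|S-S_*\|\le\eta,\qquad S\Xi=\Delta\Gamma,\qquad\Phi(\Gamma)\le\varepsilon kM.$$

We claim that

$$\mathbb P(\mathcal E(S_*))\le(C_1\eta)^{kM},\tag{17}$$

where $C_1\ge1$ is absolute and, in particular, independent of $D$ and $\eta$.

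Write $S_*=\sum_js_jp_jq_j^{\mathsf T}$ with decreasing singular values. Since $k\le\operatorname{rank}S_*\le n/3$, there are orthonormal vectors $z_1,\dots,z_k$ orthogonal both to the range of $S_*$ and to $q_1,\dots,q_k$.

Let $P$ and $Q$ be the $k\times n$ matrices with rows $p_j/s_j+z_j$ and $q_j$, respectively, for $j\le k$. Then $PS_*=Q$ and $\|P\|\le\sqrt2$.

Let $W$ be obtained by stacking $P$ on $Q$. On the orthonormal system $z_1,\dots,z_k,q_1,\dots,q_k$, the matrix of $W$ is block triangular with identity blocks on the diagonal. Hence $\det WW^{\mathsf T}\ge1$. Put $d=kM$. By (15), the pair $(P\Xi,Q\Xi)\in\mathbb R^d\times\mathbb R^d$ has density at most $C^d$.

On $\mathcal E(S_*)$ we have

$$Q\Xi=(P\Delta)\Gamma+P(S_*-S)\Xi,$$

together with

$$\|P\Xi\|_{\mathrm{HS}}\le12\sqrt d,\qquad\|P(S_*-S)\Xi\|_{\mathrm{HS}}\le12\eta\sqrt d,\qquad\|P\Delta\|\le12\sqrt D.$$

The matrix $P\Delta=[\,PV,\ P\Xi/\sqrt n\,]$ is determined by $P\Xi$. Fix a value of $P\Xi$ compatible with these bounds. Apply Lemma 3 of Appendix B to the linear map $\Gamma\mapsto(P\Delta)\Gamma$, with $\Lambda=12\sqrt D$ and $\delta=12\eta$. It confines $Q\Xi$ to a set of volume at most $(C\eta)^d$.

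Moreover, $P\Xi$ lies in a ball of volume at most $C^d$. Fubini's theorem and the bound on the joint density give (17).

**Step 4 (union bound).** Choose $\eta=e^{-3}/C_1$, and then an integer $D\ge\max(1,C_\eta)$. The probability that $\mathcal E(S_*)$ occurs for some $k$ and some point $S_*$ of the corresponding net is at most

$$\sum_{k\ge1}e^{kM-3kM}<1/4.$$

In view of (16), we can fix $\Xi$ such that, for every $k\ge1$,

$$S\in\mathcal S_k,\quad S\Xi=\Delta\Gamma\quad\Longrightarrow\quad\Phi(\Gamma)>\varepsilon kM.\tag{18}$$

**Step 5 (summing over scales).** Let $S\ne0$ have rank at most $n/3$. By the definition of $\|\cdot\|_{(l)}$, there is a matrix $\Gamma$ with

$$S\Xi=\Delta\Gamma,\qquad\|\Gamma\|_1\le M\sqrt n\,\max_{u\in\mathcal U_l}\|Su\|_{(l)}.$$

The sequence $b_j=2^jN_S(2^j)$ is bounded, and $\|S\|_{S_1}\le\sum_jb_j$. Call $j$ *dominant* if $b_{j'}\le2^{|j-j'|/2}b_j$ for all $j'$.

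Given any $j$, let $j^*$ maximize $2^{-|j-j'|/2}b_{j'}$ over $j'$. The triangle inequality shows that $j^*$ is dominant, and we have $b_j\le2^{-|j-j^*|/2}b_{j^*}$. Therefore

$$\sum_jb_j\le6\sum_{j\text{ dominant}}b_j.$$

If $j$ is dominant, then $2^{-j}S\in\mathcal S_k$ with $k=N_S(2^j)\ge1$. By (18), $\varepsilon Mb_j\le2^j\Phi(2^{-j}\Gamma)$. Summing over dominant $j$ and using (14), we obtain

$$\|S\|_{S_1}\le\frac{36}{\varepsilon M}\|\Gamma\|_1\le\frac{36}{\varepsilon}\sqrt n\,\max_{u\in\mathcal U_l}\|Su\|_{(l)}.$$

Since $\varepsilon$ is absolute, this is (6). ∎

## Appendix B. A volume estimate

**Lemma 3.** *Let $A\colon\mathbb R^N\to\mathbb R^d$ be linear with $\|A\|\le\Lambda$, and let $0<\delta\le\Lambda$. Then*

$$\operatorname{vol}\bigl\{A\gamma+z:\ \Phi(\gamma)\le(\delta/\Lambda)^2d,\ |z|\le\delta\sqrt d\bigr\}\le(C\delta)^d,$$

*where $C$ is absolute and does not depend on $N$.*

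**Proof.**

**Step 1 (normalization).** We have $\Phi(s\gamma)\le s^2\Phi(\gamma)$ for $s\ge1$. Replacing $A,\gamma,z$ by $A/\Lambda,\ \Lambda\gamma/\delta,\ z/\delta$ reduces the claim to $\Lambda=\delta=1$.

Discard any zero columns of $A$. The remaining columns $A_j$ satisfy $|A_j|\le1$ and $\sum_j|A_j|^2\le d$.

Let $\Phi(\gamma)\le d$. Split $\gamma=\gamma'+\gamma''+\gamma'''$ according to the three ranges

$$|\gamma_j|\le1,\qquad1<|\gamma_j|\le|A_j|^{-1/2},\qquad|\gamma_j|>|A_j|^{-1/2}.$$

Then $|\gamma'|\le\sqrt d$, and $\gamma''$ and $\gamma'''$ each have at most $d$ nonzero entries.

**Step 2 (large entries).** Round the entries of $\gamma'''$ away from zero to obtain an integer vector $m$. Then $|\gamma'''-m|\le\sqrt d$ and $\sum_j|m_j|^{1/2}\le2d$. Also $m_j^4|A_j|^2\ge1$ whenever $m_j\ne0$.

The number of integer vectors with these last two properties is at most

$$e^{2d}\prod_j\Bigl(1+|A_j|^2\sum_{s\in\mathbb Z}s^4e^{-\sqrt{|s|}}\Bigr)\le C^d.$$

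**Step 3 (intermediate entries).** Let $G$ be a standard Gaussian vector in $\mathbb R^d$. Since $s\le1+s^4$,

$$\langle G,A\gamma''\rangle\le\sum_{j:\gamma_j''\ne0}|A_j|^{-1/2}|\langle G,A_j\rangle|\le d+\sum_j|A_j|^{-2}\langle G,A_j\rangle^4.$$

The right-hand side does not depend on $\gamma$, and its mean is at most $4d$.

Let $\mathcal L$ be the Minkowski sum of the closed convex hull of all possible vectors $A\gamma''$ and the Euclidean ball of radius $3\sqrt d$. Then $\mathbb E\sup_{y\in\mathcal L}\langle G,y\rangle\le7d$. Urysohn's inequality [18, Chapter 1] states that

$$\Bigl(\frac{\operatorname{vol}\mathcal L}{\operatorname{vol}B_2^d}\Bigr)^{1/d}\le\frac{\mathbb E\sup_{y\in\mathcal L}\langle G,y\rangle}{\mathbb E|G|},$$

so $\operatorname{vol}\mathcal L\le C^d$.

Every vector $A\gamma+z$ in the lemma lies in one of the at most $C^d$ translates $Am+\mathcal L$. This proves the claim. ∎
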